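# Trading Stretch for Weight in Approximate Pareto Sets for Multiobjective Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiobjective Spanner problem asks for subgraphs of small stretch and small weight. Its known one-exact approximate Pareto sets preserve the stretch but lose a polynomial factor in the weight. We study how much can be gained by giving up a factor $\mu$ in the stretch.

For undirected $n$-node graphs with arbitrary positive weights and lengths, and any integer $1\le k\le\log n$, we compute an $(\mathcal O(k),\mathcal O(k^3n^{1/k}))$-Pareto set in deterministic polynomial time. Our main result is a corresponding lower bound that already holds in *unweighted* graphs. For every fixed $\varepsilon\in(0,1)$ and $k=\log^\varepsilon n$, there are constants $t,c>0$ such that it is **NP**-hard, under randomized reductions, to distinguish graphs that have a $t$-spanner with at most $2n$ edges from graphs in which every $k$-spanner has more than $n^{1+c/k}$ edges. Up to the constant $c$, this matches what the greedy algorithm achieves in every unweighted graph.

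Hence, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the best weight factor attainable in polynomial time for $\mu=\log^\varepsilon n$ is $n^{\Theta(1/\mu)}$, and for constant $\mu$ it exceeds $2^{\log^{1-\varepsilon}n}$. If the Sliding Scale Conjecture holds as well, it is also $n^{\Theta(1/\mu)}$ for all sufficiently large constants $\mu$.

**2012 ACM Subject Classification** Theory of computation → Sparsification and spanners; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** multiobjective optimization, approximate Pareto sets, spanners, hardness of approximation

## 1 Introduction

A network should be cheap, and it should not force its users into long detours. The *Multiobjective Spanner* problem [7] treats these as two separate objectives. Given a graph with edge weights and edge lengths, it asks for connected spanning subgraphs that minimize both the *stretch*, i.e., the largest factor by which a distance grows, and the total weight. As there may be exponentially many optimal trade-offs, one settles for a *$(\mu,\beta)$-Pareto set* [20]. For every spanner, such a set contains one with at most $\mu$ times its stretch and at most $\beta$ times its weight. The set is *one-exact* if $\mu=1$ [17].

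Bökler, Chimani, and Jasper [6] give a framework for one-exact sets that also covers **APX**-hard problems, with spanners as their main application. Using the algorithm of [14], they obtain $\beta=\widetilde{\mathcal O}(n^{4/5+\varepsilon})$ for polynomially bounded integer lengths. For a facility location problem, they point out that exactness in one objective may worsen the attainable accuracy in the other. This raises the question of whether exactness is to blame for the large factor for spanners. Would $\mu=10$ or $\mu=\sqrt{\log n}$ allow a constant or polylogarithmic $\beta$, at least in unweighted graphs?

Several algorithms profit from relaxed distance bounds. In unweighted graphs, the greedy algorithm [1] finds a spanner with stretch $2k-1$ and $\mathcal O(n^{1+1/k})$ edges. For independent weights and lengths, there are logarithmic guarantees for trees of bounded diameter [19], as well as an $(\mathcal O(k),\mathcal O(kn^{1/k}))$ trade-off for spanning trees [16]. For distance bounds between many node pairs, polylogarithmic guarantees are known, see, e.g., [15]. Gholami and Hajiaghayi [13] recently reduced both factors to $\mathcal O(\log n)$.

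The classic lower bounds for spanners [10, 12, 18] compare solutions of the *same* stretch. For unweighted graphs and stretch $k\ge3$, Dinitz, Kortsarz, and Raz [10] rule out ratios better than $2^{(\log^{1-\varepsilon}n)/k}$, unless **NP** has randomized quasi-polynomial algorithms. Their gadgets are tuned to the value of $k$. To our knowledge, even $(\mathcal O(1),\mathcal O(1))$-Pareto sets in unweighted graphs have not been ruled out.

**Contribution.** We answer the above question in the negative, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Suppose an unweighted graph is promised to have a spanner with at most $2n$ edges and a suitable constant stretch $t$. We show that the following tasks are still **NP**-hard under randomized reductions (Theorem 15):

- finding a spanner with stretch $k=\log^\varepsilon n$ and $n^{1+c/k}$ edges, where $t$ and $c>0$ depend on the fixed $\varepsilon\in(0,1)$;
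- finding a spanner with stretch $o(\log n)$ and $\mathcal O(n)$ edges;
- assuming the Sliding Scale Conjecture [5], finding a spanner with any constant stretch $k\ge t$ and $n^{1+c/k}$ edges, for absolute constants $t$ and $c>0$.

In these ranges, the greedy algorithm, which ignores the promise, is thus optimal up to a constant factor in the stretch. The first item also determines the approximability of the single-objective problem with stretch $k=\log^\varepsilon n$ in unweighted graphs as $n^{\Theta(1/k)}$.

We complement this with an $(\mathcal O(k),\mathcal O(k^3n^{1/k}))$-approximation for arbitrary weights and lengths (Theorem 7). Section 3 presents the algorithm, Section 4 the reduction, and Section 5 the resulting bounds.

## 2 Preliminaries

Let $[n]:=\{1,\dots,n\}$. Logarithms are binary. An instance is a simple, connected, undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and weights and lengths $w,\ell\colon E\to\mathbb Q_{>0}$. It is *unweighted* if $w=\ell=1$. A *spanner* $H$ is a connected spanning subgraph, and $\ell_H[u,v]$ denotes the distance in $H$. Its stretch is $\max_{u\ne v}\ell_H[u,v]/\ell_G[u,v]$. If this is at most $k$, we call $H$ a *$k$-spanner*. Equivalently, $\ell_H[u,v]\le k\,\ell(uv)$ for all $uv\in E$.

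▶ **Definition 1** (GapSpanner$(t,k,L)$)**.** *Given a connected unweighted graph on $n$ nodes, answer YES if it has a $t$-spanner with at most $2n$ edges, and NO if each of its $k$-spanners has more than $Ln$ edges. Here, $k$ and $L$ may depend on $n$.*

▶ **Observation 2.** *If $\mu t\le k$ and $2\beta\le L$, then any $(\mu,\beta)$-Pareto set decides GapSpanner$(t,k,L)$: it contains a $k$-spanner with at most $Ln$ edges in the YES case, but not in the NO case.*

A *$q$-CSP* $\Psi$ has $\nu$ variables over a finite alphabet and a list of $M$ constraints. Each constraint names $q$ distinct variables and the assignments to them that it accepts, and each variable occurs in some constraint. The *value* $\mathrm{val}(\Psi)$ is the largest fraction of constraints that can be satisfied simultaneously.

We may assume that each variable occurs in at most a $2q/\nu$ fraction of the constraints. To see this, replace each variable $u$ that occurs $\deg(u)$ times by $\deg(u)$ copies. For each $i\in[M]$, write down all constraints using copy $i\bmod\deg(u)$ of each $u$. Every $i$ yields a copy of $\Psi$, so the value is unchanged. Each of the $qM$ new variables occurs in at most $2M$ of the $M^2$ new constraints.

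## 3 Approximate Pareto Sets for Arbitrary Weights and Lengths

We first consider an auxiliary problem. We are given $\alpha\ge1$, a budget $B>0$, and an integer $k\ge1$, and we assume that some $\alpha$-spanner $H^*$ has weight at most $B$. We seek a light spanner of stretch $\mathcal O(k\alpha)$. If a bound derived from the existence of $H^*$ fails, the algorithm aborts.

Packing centers at geometric weight levels and merging priced clusters across length scales follows Gholami and Hajiaghayi [13]. Ball growing goes back to Awerbuch [4]. We space the levels further apart, need no linear program, and use a simple routing rule within each ball.

### 3.1 Centers

Replace each weight by $w'(e):=\lceil m\,w(e)/B\rceil$. Then $w'(H^*)\le2m$ and $w\le(B/m)w'$. Up to Lemma 6, weights refer to $w'$. Dynamic programming yields, in polynomial time, shortest paths under every weight bound up to $2m$. Let
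$$\Lambda:=\lceil(4m)^{1/k}\rceil\ge2\qquad\text{and}\qquad\theta_j:=\Lambda^j/2\quad\text{for }0\le j\le k.$$

For $e\in E$, let $h_e:=\alpha\ell(e)$, and let $P_e$ be a lightest path of length at most $h_e$ between the ends of $e$. Since $1\le w'(P_e)\le2m\le\theta_k$, there is a unique $\mathrm{top}(e)\in\{0,\dots,k-1\}$ with $\theta_{\mathrm{top}(e)}<w'(P_e)\le\theta_{\mathrm{top}(e)+1}$.

For each *level* $j<k$, we scan the pairs $(e,v)$ with $v\in e$ and $\mathrm{top}(e)\ge j$ by non-decreasing $h_e$. The *ball* of $(e,v)$ contains the nodes reachable from $v$ by a path of weight at most $\theta_j$ and length at most $h_e$. If it meets the ball of an existing level-$j$ center, we let $z_j(e,v)$ be such a center. Otherwise, we open a new level-$j$ *center* $z_j(e,v)$ at $v$, with this ball and with *price* $\theta_j$.

In both cases, $v$ reaches $z_j(e,v)$ by a walk of weight at most $2\theta_j$ and length at most $2h_e$. As $\theta_0<1$, the center $z_0(e,v)$ lies at $v$. Let $T_e:=\{z_j(e,v)\mid v\in e,\ j\le\mathrm{top}(e)\}$.

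▶ **Lemma 3.** *The total price of all centers is at most $4mk$.*

**Proof.** Let $(e,v)$ open a level-$j$ center. In $H^*$, there is a path of length at most $h_e$ from $v$ to the other end of $e$. Its weight is at least $w'(P_e)>\theta_j$. Consider its shortest prefix of weight above $\theta_j$. Every edge of this prefix has an end in the center's ball. The balls of the level-$j$ centers are disjoint, so every edge of $H^*$ lies on at most two such prefixes. Thus, each level has total price at most $2w'(H^*)\le4m$. ◀

▶ **Observation 4.** *Let $y,y'\in T_e$, where $y$ has level at most $j<k$. There is a walk of length at most $5h_e$ and weight at most $3\theta_{j+1}$ from $y$ either to $y'$ or to a level-$(j+1)$ center in $T_e$.*

Indeed, if $\mathrm{top}(e)\le j$, we walk to $y'$ via the ends of $e$, using $P_e$ if necessary. Otherwise, $y=z_i(e,v)$ for some $i\le j$ and $v\in e$, and we walk via $v$ to $z_{j+1}(e,v)$. We call this walk the *$j$-link* from $y$ towards $y'$.

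### 3.2 Clusters

The *scale* of an edge $e$ is $\lceil\log h_e\rceil$. Algorithm 1 maintains a partition of the centers into *clusters*. The level and the price of a cluster are the maximum level and price of its centers. Two clusters are *adjacent* if both meet $T_e$ for some *pending* edge $e$. Once a root cluster is chosen, the *depth* of a cluster is its distance from the root w.r.t. this adjacency.

The *route* of a level-$j$ cluster starts in that cluster and repeats the following step. Choose a pending edge $e$ and centers $y,y'\in T_e$, where $y$ lies in the current cluster and $y'$ in a cluster of smaller depth. Follow the $j$-link from $y$ towards $y'$. The route ends once it reaches the root or a cluster of level above $j$. Each link either decreases the depth, or keeps the depth and ends the route at a higher level.

**Algorithm 1** A light spanner of stretch $\mathcal O(k\alpha)$.

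```
H ← (V, ∅),  g ← ⌈log(50k)⌉
for each residue class modulo g do
    make every center a cluster of its own
    for each scale σ in this class, in increasing order, do
        mark each edge e of scale σ as pending unless T_e lies within one cluster
        while there is a pending edge do
            root ← a cluster of maximum level among those with a neighbor
            p_i ← total price of the clusters of depth 1, …, i   (for all i ≥ 1)
            choose the smallest i ≥ 1 with p_{i+1} ≤ Λ·p_i
            add the routes of all clusters of depth 1, …, i+1 to H
            unmark all e for which T_e meets a cluster of depth at most i
            merge all clusters of depth at most i
return H
```

Each iteration unmarks an edge, so the running time is polynomial. By the choice of $i$ and Lemma 3, we have $\Lambda^{i-1}/2\le p_i\le k\Lambda^k$. Since $2k\le\Lambda^k$, this gives $i\le2k+1$.

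▶ **Lemma 5.** *Algorithm 1 returns a $100k\alpha$-spanner.*

**Proof.** We show inductively that, when scale $\sigma$ begins, any two centers of a cluster have distance at most $2^\sigma$ in $H$. A cluster merged during this scale has no neighbors for the rest of the scale. Hence, all routes only visit clusters that satisfy this bound.

Start at any center in a cluster of depth at most $i+1$, and follow routes until the root is reached. At most $2k+2$ links decrease the depth. There are at most $k-1$ other links, since successive routes have increasing levels. Each link has length at most $5\cdot2^\sigma$, and each move within a cluster has length at most $2^\sigma$. We thus reach a fixed center of the root within distance $(6(3k+1)+1)2^\sigma\le25k\,2^\sigma$.

Consequently, any two centers of depth at most $i+1$ have distance at most $50k\,2^\sigma\le2^{\sigma+g}$, which maintains the invariant. The same bound holds for the level-0 centers of every edge $e$ unmarked in this iteration, and these lie at the ends of $e$. If $e$ is never pending, the invariant applies directly. As $2^\sigma<2\alpha\ell(e)$, the claim follows. ◀

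▶ **Lemma 6.** *The returned spanner satisfies $w(H)\le24gk(k+1)\Lambda^2B$.*

**Proof.** A route has at most $2k+2$ links, each weighing at most $3\Lambda$ times the price of the route's first cluster. An iteration therefore adds weight at most $6(k+1)\Lambda p_{i+1}\le6(k+1)\Lambda^2p_i$. The merged cluster has the price of the root, so the total price of all clusters drops by $p_i$. By Lemma 3, these drops sum to at most $4mk$ per residue class. It remains to multiply by $g$ and by $B/m$. ◀

We run Algorithm 1 with $4k$ in place of $k$, so that $\Lambda^2\in\mathcal O(n^{1/k})$. We do so for all powers of two $\alpha\in[1,2\ell(E)/\min_e\ell(e)]$ and $B\in[\min_ew(e),2w(E)]$. For every spanner, one of these polynomially many runs overestimates its stretch and its weight by a factor of at most 2. Collecting the results, we obtain:

▶ **Theorem 7.** *For undirected graphs with arbitrary positive weights and lengths, and every integer $1\le k\le\log n$, an $(800k,\mathcal O(k^3n^{1/k}))$-Pareto set can be computed deterministically in time polynomial in the input size.*

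## 4 A Reduction to Unweighted Graphs

We first encode a CSP as a system of *items* and *polygons*. Items become edges and polygons become cycles, so a spanner that has all but one item of a polygon gets the last one for free. The cycles also need auxiliary edges, which far outnumber the items. To make their cost negligible, many copies of the system share them. The main difficulty is to prevent these copies from offering shortcuts to each other. For this, we equip the items with *corners* and glue the copies together independently at each corner.

Some ingredients have precedents. Replication offsets auxiliary edges in [10, 18], and randomness controls short cycles in [2, 10]. Feeding satisfied constraints back to all labels resembles Chen's reduction for target set selection [9]. Lemma 13 uses the exposure argument of Broder and Shamir [8].

Fix integer constants $q\ge2$ and $a\ge3$, and let
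$$b:=a(qa+1)+6,\qquad r:=2qab+2,\qquad L_0:=100\,qar^3.$$
The input consists of integers $k\ge1$ and $L\ge L_0$, and a $q$-CSP $\Psi$ with alphabet size at most $L^a$, prepared as in Section 2. By adding symbols that are never accepted, we assume that the alphabet has size $R:=L^a$. Let
$$K:=k+1,\qquad d:=2qaR^{qa+1},\qquad\Delta:=100r^2d^2.$$
Let $N$ be the smallest multiple of $LM^a$ with
$$N\ge1600\,K^4r\nu R\,\Delta^{2K},\tag{1}$$
and let $s:=\nu rN^2$. Note that $N\le(ML^k)^{\mathcal O(1)}$.

### 4.1 Items and Polygons

A *label* is a pair of a variable and a symbol. An *item* $x=(\lambda,j,c,c')$ consists of a label $\lambda$, a *type* $j\in\mathbb Z_r$, and numbers $c,c'\in\mathbb Z_N$. Its two *corners* are $(j-1,c)$ and $(j,c')$. The first entry of a corner is its *position*. There are $Rs$ items.

Fix a map $\tau$ from $\mathbb Z_N$ to the $a$-tuples of constraints that takes every value equally often. The *constraints of* $x$ are those in $\tau(c+c')$.

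We create one *polygon* for every item $x=(\lambda,j,c,c')$ and every way to choose an accepted assignment for each of its $a$ constraints. These assignments form a list of $qa$ labels, the *premises* of the polygon. Set $c_{j-1}:=c$ and $c_j:=c'$. Draw all other $c_i\in\mathbb Z_N$, $i\in\mathbb Z_r$, uniformly and independently, anew for each polygon. The polygon has the $r$ corners $(i,c_i)$ and consists of the $r$ items $(\lambda_i,i,c_{i-1},c_i)$, labeled as follows.

- The item of type $j$ is $x$. We call it the *target*.
- The $qab$ items of types $j+2,j+4,\dots,j+r-2$ are split into $qa$ *blocks* of size $b$, one for each premise. All items of a block have that premise as their label.
- The remaining items have the first premise as their label.

Items in blocks share no corner with each other or with the target. Hence, each is uniform among the $N^2$ items of its label and type, and all of them are independent.

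▶ **Lemma 8.** *Each label has at most $rdN^2$ blocks. Each item $y$ lies in at most $rd$ polygons in expectation. If $\kappa$ is a corner, but not one of $y$, the expected number of polygons containing both $y$ and $\kappa$ is at most $r\nu d/N$.*

**Proof.** Fix a label $\lambda$, a target type, and one of the target's two corners. There are $\nu RN$ such targets, and their tuples of constraints are evenly distributed. The variable of $\lambda$ thus occurs at most $\nu RN\cdot a\cdot2q/\nu$ times in these tuples. Each target has at most $R^{qa}$ polygons, so we get at most $dN$ blocks with label $\lambda$. Without fixing a corner, we get at most $dN^2$ per target type. This shows the first claim.

For the other claims, we consider each of the $r$ target types separately. If it is the type of $y$, then $y$ must be the target. This leaves at most $R^{qa}\le d$ polygons, each containing $\kappa$ with probability at most $1/N$.

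Otherwise, the polygon needs a block with the label of $y$. We prescribe two or three corners, respectively, and may assume that their positions differ. If none of these positions belongs to the target, there are at most $dN^2$ candidate polygons. If exactly one does, there are at most $dN$. Each prescribed corner outside the target is drawn with probability $1/N$, so we get expectations of at most $d$ and $d/N$, respectively. Both positions of the target can only be prescribed in the third claim. Then there are at most $\nu R\cdot R^{qa}\le\nu d$ candidates, each succeeding with probability $1/N$. ◀

▶ **Lemma 9.** *With probability at least $0.99$, every set $Y$ with at most $N^2/L$ items of each label contains at most $|Y|/2$ blocks.*

**Proof.** It suffices to consider sets of $y\in[N^2/L]$ items with a common label. Let $\xi:=y/N^2\le1/L$ and $h:=\lceil y/2\rceil$. A block lies in a given such set with probability at most $\xi^b$. For a fixed label, the probability that some such set contains $h$ blocks is thus at most
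$$\binom{rN^2}{y}\binom{rdN^2}{h}\xi^{bh}\le\Big(\frac{er}{\xi}\Big)^{2h}\Big(\frac{2erd}{\xi}\Big)^{h}\xi^{bh}=\big(2e^3r^3d\,\xi^{b-3}\big)^h.$$
Since $L\ge L_0$, we have $2e^3r^3d\le L^{b-5}$. The bound is therefore at most $\xi^{2h}\le\xi^y\le y\,2^{1-y}/N^2$. Summing over all $y$ and all labels gives at most $4\nu R/N^2\le0.01$. ◀

We now *discard* every polygon that has an item lying in more than $\Delta$ polygons. Condition on the corners of one polygon. By Lemma 8 and Markov's inequality, it is discarded with probability at most $r\cdot rd/\Delta=1/(100d)$. There are at most $Rs\cdot R^{qa}\le sd$ polygons. Hence, with probability at least $0.99$, we discard at most $s$ of them. From now on, only the remaining polygons are considered, unless stated otherwise.

A set $Y$ of items is *closed* if no polygon has exactly one item outside $Y$. A set is *generating* if its only closed superset is the set of all items.

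▶ **Lemma 10.** *Assume $\mathrm{val}(\Psi)\le L^{-7q}$ and the event of Lemma 9. Then every generating set $S$ has at least $8Ls$ items.*

**Proof.** As $S$ is generating, we can list all items, starting with those of $S$, such that each $x\notin S$ is the last item of some polygon $Q_x$. These polygons are pairwise distinct.

We scan this list and build a set $Y$. A label is *heavy* once $Y$ contains $N^2/L$ of its items. A scanned item joins $Y$ unless its label is already heavy. We stop as soon as the set $X$ of heavy labels has size $L^3\nu$, which happens because $R\ge L^3$. At this point, $|Y|\ge L^2\nu N^2=L^2s/r$.

Call a constraint *covered* if it accepts an assignment whose $q$ labels all lie in $X$. At most $\nu/L^2$ variables have more than $L^5$ labels in $X$. They occur in at most a $2q/L^2\le1/(2L)$ fraction of the constraints. Assign to each variable one of its labels in $X$ uniformly at random, if it has any. This satisfies each of the other covered constraints with probability at least $L^{-5q}$. Their fraction is therefore at most $L^{5q}\,\mathrm{val}(\Psi)\le1/(2L)$.

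In total, at most a $1/L$ fraction of the constraints is covered. By the choice of $\tau$, at most $Rs/L^a=s$ items have only covered constraints.

Now consider $x\in Y\setminus S$ just before it is scanned. There are two cases.

- All premises of $Q_x$ are heavy. As the label of $x$ is not heavy, $x$ is the target of $Q_x$. Then all constraints of $x$ are covered. This case occurs at most $s$ times.
- Some premise of $Q_x$ is not heavy. Then all items with this label up to and including $x$ in the list belong to $Y$. So a block of $Q_x$ lies in $Y$. By Lemma 9, this case occurs at most $|Y|/2$ times.

Thus, $|Y|\le|S|+s+|Y|/2$, and we get $|S|\ge(L^2/(2r)-1)s\ge8Ls$. ◀

### 4.2 The Neighborhood of an Item

Fix an item $x$. A polygon has *distance* 1 from $x$ if it contains $x$. It has distance at most $i+1$ if it shares an item with a polygon of distance at most $i$. Polygons of distance at most $K$ are *near* $x$.

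We list the polygons near $x$ as $Q_1,Q_2,\dots$ by non-decreasing distance. If $Q_i$ has distance 1, its *entry* is $x$. Otherwise, we fix a *parent* of distance one less that shares an item with $Q_i$, and one shared item is the entry of $Q_i$. We call $x$ *clean* if, for every $i$, the $r-2$ corners of $Q_i$ that do not belong to its entry occur in no earlier polygon of the list.

▶ **Lemma 11.** *With probability at least $0.99$, at most $s$ items are not clean.*

**Proof.** Suppose $x$ is not clean. Then some $Q_i$ has a corner that does not belong to its entry and occurs in some $Q_l$ with $l<i$. Write down the ancestors of $Q_l$ by increasing distance, then $Q_l$, then the remaining ancestors of $Q_i$, and finally $Q_i$. This is a sequence of at most $2K$ distinct polygons. The first has entry $x$. With at most one exception, each later one has its entry in its predecessor. There are at most $(2K)^3$ patterns, each specifying the length, the exceptional index, and where its entry comes from.

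For a fixed pattern, we bound the expected number of such sequences among all polygons, including the discarded ones. Distinct polygons are independent, so we can expose them in order and apply Lemma 8 at every step. For each polygon but the last, there are at most $r$ possible entries, each lying in at most $rd$ further polygons in expectation. For the last, we also choose one of at most $2Kr$ earlier corners, and the bound $rd$ becomes $r\nu d/N$. By (1),
$$\mathbb P[x\text{ is not clean}]\le(2K)^3\,(r^2d)^{2K}\cdot\frac{2Kr\nu}{N}\le\frac1{100R}.$$
As there are $Rs$ items, Markov's inequality yields the claim. ◀

▶ **Lemma 12.** *Let $Y$ be closed, and let $x\notin Y$ be clean. There is a function $f$ from the corners to $\{0,1\}$ that differs on the two corners of $x$, but agrees on the two corners of every item of $Y$ that lies in a polygon near $x$.*

**Proof.** Say that an item is *cut* if its corners have different values. Give the corners of $x$ the values 0 and 1. We process $Q_1,Q_2,\dots$ and maintain that no item of $Y$ in a processed polygon is cut. Since $x$ is clean, the corners of the entry $y$ of $Q_i$ are the only corners of $Q_i$ that already have values.

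If $y$ is not cut, all corners of $Q_i$ receive the same value. If $y$ is cut, then $y\notin Y$. As $Y$ is closed, $Q_i$ has a second item $y'\notin Y$. The items $y$ and $y'$ split the cyclic sequence of corners of $Q_i$ into two arcs, each containing one corner of $y$. We extend the value of that corner to its arc. Then $y$ and $y'$ are the only cut items of $Q_i$. In the end, all remaining corners get the value 0. ◀

### 4.3 The Graph

We first define a multigraph $G_0$. Each item $x=(\lambda,j,c,c')$ has two nodes $x^-$ and $x^+$, joined by an *item edge*. These nodes have the corners $\chi(x^-):=(j-1,c)$ and $\chi(x^+):=(j,c')$. For every polygon with items $x_i$ of type $i\in\mathbb Z_r$, we add the $r$ *connectors* $x_i^+x_{i+1}^-$.

Each polygon thus becomes a cycle of length $2r$, and both ends of a connector have the same corner. Every node has at most $\Delta$ connectors. With $W:=rd$, there are at most $Ws$ connectors in total.

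Next, we define a multigraph $\hat G$ on the node set $V(G_0)\times\mathbb Z_N$. For every connector $uv$ and every $z\in\mathbb Z_N$, it has a connector between $(u,z)$ and $(v,z)$. For every $i\in[W]$ and every corner $\kappa$, draw an independent, uniformly random permutation $\pi_{i,\kappa}$ of $\mathbb Z_N$. A *copy* is a pair $\gamma=(i,z)\in[W]\times\mathbb Z_N$, with the map
$$\varphi_\gamma(v):=\big(v,\pi_{i,\chi(v)}(z)\big).$$
For every copy $\gamma$ and every item $x$, we add an item edge $e_{\gamma,x}$ between $\varphi_\gamma(x^-)$ and $\varphi_\gamma(x^+)$. As connectors preserve corners, each $\varphi_\gamma$ embeds $G_0$ into $\hat G$. The $WN$ copies have their own item edges, but share at most $WNs$ connectors.

A node $(v,z)$ inherits the corner of $v$. A cycle of $\hat G$, possibly of length 2, is *balanced* if for every copy $\gamma$ and every corner $\kappa$, the item edges of $\gamma$ on the cycle have an even number of ends with corner $\kappa$. An edge is *exceptional* if it lies on an unbalanced cycle of length at most $K$.

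▶ **Lemma 13.** *With probability at least $0.99$, at most $Ns$ edges are exceptional.*

**Proof.** A walk in $\hat G$ is described by its first node, its projection to $G_0$, and an index $i\in[W]$ for each item edge that it traverses. Since $W\le\Delta$, there are at most $2RsN\cdot K(2\Delta)^K$ descriptions of walks of length between 1 and $K$.

Fix a description and trace the second coordinate of the walk, revealing values of the permutations only when needed. Connectors do not change this coordinate. An item edge with index $i$ from corner $\kappa$ to corner $\kappa'$ first applies $\pi_{i,\kappa}^{-1}$, which yields the number $z$ of its copy $(i,z)$. It then applies $\pi_{i,\kappa'}$.

There are at most $2K$ evaluations. Each newly revealed value is uniform among at least $N-2K$ numbers. We call it a *collision* if it equals a number seen earlier in the trace. A collision occurs with probability at most $(2K)^2/(N-2K)\le8K^2/N$.

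Suppose there is no collision. View each revealed pair $(z,\pi_{i,\kappa}(z))$ as an edge, named $(i,z,\kappa)$, between its two numbers. Every new edge leads to a new number, so these edges form a tree. If the walk is a cycle, its trace is a closed walk in this tree and uses each edge an even number of times. The uses of $(i,z,\kappa)$ correspond exactly to the ends with corner $\kappa$ of the cycle's item edges in copy $(i,z)$. Hence, the cycle is balanced.

The expected number of exceptional edges is therefore at most $16K^4Rs(2\Delta)^K$, which is at most $Ns/100$ by (1). Markov's inequality yields the claim. ◀

Finally, we obtain $G$ from $\hat G$ as follows. We merge parallel edges, and join a new node to one node of each component. As $\hat G$ has $2RsN\le WNs$ nodes, we can then attach leaves to the new node until there are exactly $n:=3WNs$ nodes. All new edges are bridges, so there are fewer than $n$ of them. Combining the lemmas gives:

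▶ **Theorem 14.** *For all integers $q\ge2$ and $a\ge3$, there are constants $t,L_0,C$ and a randomized algorithm with the following property. Given integers $k\ge1$ and $L\ge L_0$, and a $q$-CSP $\Psi$ with $M$ constraints and alphabet size at most $L^a$, it runs in time polynomial in $ML^k$ and returns a connected unweighted graph $G$ on $n\le(ML^k)^C$ nodes. With probability at least $0.9$:*

1. *if $\mathrm{val}(\Psi)=1$, then $G$ has a $t$-spanner with at most $2n$ edges;*
2. *if $\mathrm{val}(\Psi)\le L^{-7q}$, then every $k$-spanner of $G$ has more than $Ln$ edges.*

**Proof.** Let $t:=2r-1$. The bounds on size and running time follow from $N\le(ML^k)^{\mathcal O(1)}$. With probability at least $0.96$, at most $s$ polygons are discarded and the events of Lemmas 9, 11, and 13 hold. Assume that this is the case.

(1) Fix a satisfying assignment. Let $S$ contain the $s$ items whose labels agree with it, and the targets of all discarded polygons. Then $|S|\le2s$. Each $x\notin S$ is the target of a remaining polygon whose premises agree with the assignment. All other items of this polygon lie in $S$.

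Let $H$ consist of all connectors, all new bridges, and the edges $e_{\gamma,x}$ for all copies $\gamma$ and all $x\in S$. These are at most $WNs+n+2WNs=2n$ edges. Every missing edge lies on a cycle of length $2r$ whose other edges are in $H$. Thus, $H$ is a $t$-spanner.

(2) Let $H$ be a $k$-spanner of $G$. For each of its merged edges, we choose one representative in $\hat G$. For a copy $\gamma$, let $S_\gamma$ contain all items $x$ such that $x$ is not clean, or $e_{\gamma,x}$ is exceptional, or $e_{\gamma,x}\in H$. We claim that $S_\gamma$ is generating.

Otherwise, there are a closed set $Y\supseteq S_\gamma$ and an item $x\notin Y$. The edge $e_{\gamma,x}$ is not in $H$, so it forms a cycle of length at most $K$ with a path of $H$. This cycle uses no bridge and thus lies in $\hat G$. It is balanced, as $e_{\gamma,x}$ is not exceptional. Let $D$ be the set of items $y$ for which $e_{\gamma,y}$ is on the cycle. Then $x\in D$ and $D\setminus\{x\}\subseteq Y$.

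The cycle projects to a closed walk of length at most $K$ in $G_0$. This walk passes from one item to another only along a connector, and then both items lie in a common polygon. Hence, every item of $D\setminus\{x\}$ lies in a polygon near $x$. As $x$ is clean, Lemma 12 gives a function $f$ for which
$$\sum_{y\in D}\big(f(\chi(y^-))+f(\chi(y^+))\big)$$
is odd. But the cycle is balanced, so each corner occurs an even number of times in this sum. This contradiction proves the claim.

By Lemma 10, $|S_\gamma|\ge8Ls$ for each of the $WN$ copies. Summing over all copies gives $8L\cdot WNs\le WNs+Ns+|E(H)|$. Therefore, $|E(H)|\ge(8L-2)WNs>Ln$. ◀

## 5 Applications

We apply Theorem 14 to three families of CSPs. Each of the following statements asserts that it is **NP**-hard to distinguish $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le\delta$. The first two are theorems, and the third is a conjecture.

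- **(A)** Dinur, Fischer, Kindler, Raz, and Safra [11]: For every $\varepsilon\in(0,1)$, there are constants $q$ and $\eta>0$ such that this holds for $q$-CSPs with alphabet size $R=2^{\Theta(\log^{1-\varepsilon}M)}$ and $\delta=R^{-\eta}$.
- **(B)** The PCP theorem with parallel repetition [3, 21]: There is an $\eta>0$ such that, for every fixed integer $i\ge1$, this holds for 2-CSPs with alphabet size at most $7^i$ and $\delta=2^{-\eta i}$.
- **(C)** The Sliding Scale Conjecture [5], for polynomially small error: There are constants $q$ and $\eta>0$ such that this holds for $q$-CSPs with alphabet size $M^{\mathcal O(1)}$ and $\delta=M^{-\eta}$.

▶ **Theorem 15.** *GapSpanner$(t,k,L)$ is **NP**-hard under randomized polynomial-time reductions in each of the following cases.*

- *(a) For every fixed $\varepsilon\in(0,1)$, with $k=t\log^\varepsilon n$ and $L=n^{c/k}$, where $t,c>0$ depend only on $\varepsilon$.*
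- *(b) For every constant $L\ge2$, with $k=c\log n/\log L$, where $t,c>0$ are absolute constants.*
- *(c) Assuming the Sliding Scale Conjecture, for every constant integer $k\ge t$, with $L=n^{c/k}$, where $t,c>0$ are absolute constants.*

**Proof.** We may assume that $M$ is large.

(a) Use (A) with $L':=\lfloor R^{\eta/(7q)}\rfloor$. Then $\delta\le(L')^{-7q}$, and $R\le(L')^a$ for a constant $a$. Apply Theorem 14 with $L'$ and $k':=\lceil A\log^\varepsilon M\rceil$ for a constant $A\ge1$. We get $\log n\le C'A\log M$, where $C'$ and $t$ do not depend on $A$. In particular, the running time is polynomial.

As $\varepsilon<1$, we can choose $A$ with $t(C'A)^\varepsilon\le A$. Then $k\le k'$, so every $k$-spanner is a $k'$-spanner. Moreover, $\log L'\in\Omega(\log^{1-\varepsilon}M)\subseteq\Omega((\log n)/k)$.

(b) Let $L':=\max\{\lceil L\rceil,L_0\}$ and use (B) with $i:=\lceil14\log(L')/\eta\rceil$. Then $\delta\le(L')^{-14}$ and $7^i\le(L')^a$, where $a$, and hence $L_0$, depends only on $\eta$. Theorem 14 with $k':=\lceil\log M\rceil$ runs in polynomial time and gives $\log n\in\mathcal O(k'\log L)$.

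(c) Use (C) with $L':=\lfloor M^{\eta/(7q)}\rfloor$. Again, the alphabet size is at most $(L')^a$ for a constant $a$. Theorem 14 gives $n\le(L')^{\mathcal O(k)}$. ◀

**Multiobjective Spanners.** Observation 2 turns Theorem 15 into lower bounds for Pareto sets. For upper bounds, we use Theorem 7 with $k=\lfloor\mu/800\rfloor$. Table 1 summarizes both.

▶ **Corollary 16.** *Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and fix $\varepsilon\in(0,1)$. The following holds for $(\mu,\beta)$-Pareto sets computable in randomized polynomial time, both in unweighted graphs and for arbitrary weights and lengths.*

1. *For $\mu=\log^\varepsilon n$, the best attainable $\beta$ is $n^{\Theta(1/\mu)}$, with constants depending on $\varepsilon$.*
2. *For constant $\mu$, the factor $\beta=2^{\log^{1-\varepsilon}n}$ is unattainable.*
3. *A constant $\beta$ is unattainable for $\mu\in o(\log n)$.*
4. *If the Sliding Scale Conjecture holds, the best attainable $\beta$ for constant $\mu\ge800$ is $n^{\Theta(1/\mu)}$, with absolute constants in the exponent.*

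**Proof.** The lower bounds in items 1, 3, and 4 follow from cases (a), (b), and (c) of Theorem 15, respectively, using $k=\lceil\mu t\rceil$ in (c). Item 2 follows from (a) with $\varepsilon/2$. Theorem 7 yields $\beta\in\mathcal O(\mu^3n^{1600/\mu})$, which is $n^{\mathcal O(1/\mu)}$ in items 1 and 4. ◀

**Table 1** Weight factors $\beta$ in polynomial time. All lower bounds hold in unweighted graphs and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. The one marked $*$ also assumes the Sliding Scale Conjecture. The constant $c$ in the second row depends on $\varepsilon\in(0,1)$.

| Stretch factor $\mu$ | Attainable | Unattainable |
|---|---|---|
| constant, at least 800 | $n^{\mathcal O(1/\mu)}$ | $2^{\log^{1-\varepsilon}n}$ and $n^{c/\mu}$ $*$ |
| $\log^\varepsilon n$ | $n^{\mathcal O(1/\mu)}$ | $n^{c/\mu}$ |
| $o(\log n)$ | see Theorem 7 | $\mathcal O(1)$ |
| $\Theta(\log n)$ | $\mathcal O(1)$ if unweighted [1] | – |

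**Minimum $k$-Spanners.** Theorem 15 also applies when the stretch is prescribed. For large $n$ and $k=\log^\varepsilon n$, a $t$-spanner is a $k$-spanner, and a $k$-spanner is a $(t\log^\varepsilon n)$-spanner. Together with the greedy algorithm [1], case (a) thus gives:

▶ **Corollary 17.** *Fix $\varepsilon\in(0,1)$ and let $k=\log^\varepsilon n$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the best polynomial-time approximation ratio for the sparsest $k$-spanner of an unweighted graph is $n^{\Theta(1/k)}$, with constants depending on $\varepsilon$.*

For these values of $k$, this strengthens the bound of [10] and weakens its assumption. In contrast to [10], our reduction says nothing about small prescribed stretches such as 3, since $t$ is a large constant. We leave open how small $t$ can be, what the exact constants in the exponents are, and whether Corollary 16(4) holds without the conjecture.
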